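# Searching for Complements: An Index Theorem for Interdependent Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker alternates between pulling bandit arms and searching for the inputs from which new arms are made. An arm may need several inputs, as a match needs a buyer and a seller. Searches may have prerequisites and share costs. Each search either acquires a known input once or draws an input of random type from a stationary pool. Arms have bounded expected rewards and are independent given the inputs' types. We prove that an index policy is optimal in the discounted problem whenever total search cost is submodular. Experimentation then determines when to search, but never where. With finitely many known inputs, complementarity is also necessary for the result to hold for all arms. The theorem solves a two-sided solicitation problem, in polynomial time when each side is a finite queue and matches have finitely many states.

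## Introduction

### Motivation

Fershtman and Pavan (2019) show that the choice between experimenting and searching for new arms is governed by indexes. In their model one search process delivers complete alternatives. In many applications, alternatives must instead be assembled from the results of several searches.

- A platform solicits buyers and sellers separately, but experiments with pairs.
- A laboratory acquires compounds one at a time, but tests combinations.
- A recruiter who visits one campus can visit its neighbors cheaply.

The decision maker (DM) must now decide *where* to search, and each search changes the value of the others.

### This paper

We show that the index theorem survives when searches are complements. The model allows arbitrary acyclic prerequisites, submodular costs, and arms released jointly by any finite set of inputs. Inputs are either known in advance or drawn from stationary pools. Arms may themselves generate arms, so the Fershtman–Pavan model with bounded payoffs is a special case.

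Theorem 1 states that, when the highest index is positive, the optimal actions are exactly those that attain it. Theorem 2 is a converse for finitely many known inputs. Any failure of submodularity, or any overlap in what different searches discover, defeats every index rule for some specification of the arms.

### Difficulties

First, searches cannot be treated as separate arms. In an empty market, soliciting either side alone is worthless.

Second, merging the searches into one arm produces a controlled arm, or superprocess. Its best control usually depends on the other available arms (Whittle, 1980). We must rule out this dependence.

Third, complementary searches need not be made consecutively. The DM may interrupt them, possibly forever, to experiment with what they have produced.

### Literature

The index theorem of Gittins and Jones (1974) extends to arms that generate independent descendants (Whittle, 1981; Weiss, 1988; Keller and Oldale, 2003). The search models of Fershtman and Pavan (2019), Greminger (2022) and Zhang (2026) have this tree structure. Nash (1980) and Eliaz, Fershtman and Frug (2024) obtain indexes for particular payoff externalities among given arms.

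The closest result on search costs is due to Berger, Ezra, Feldman and Fusco (2023). They prove that Weitzman's (1979) problem with submodular inspection costs has an optimal fixed order. Their model has finitely many boxes, each resolved by one inspection. We obtain an index theorem with open-ended experimentation, jointly released arms and random input types.

Choi (2026) shows that gross substitutes is necessary for rules in which an option's index ignores its unopened rivals. Vu, Choi, Ravindran and Fu (2026) show that shared costs can defeat box-by-box indexes. These results are consistent with ours, because our search index accounts for future searches while ignoring all existing arms.

The proof borrows three ideas:

- Differentiating the value in the outside option is due to Whittle (1980).
- Lemma 2 adapts the decomposition argument of scheduling with precedence constraints (Sidney, 1975; Glazebrook and Gittins, 1981) and its submodular form (Fokkink, Lidbetter and Végh, 2019).
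- Lemma 4 resembles the order independence of chip-firing (Björner, Lovász and Shor, 1991).

### Plan

Section 1 presents the model, Section 2 the optimal policy, and Section 3 its dynamics. Section 4 proves the main theorem. Sections 5 and 6 give applications and extensions. The remaining proofs are in the Appendix.

## 1. Model

### Environment

Time is discrete and the discount factor is $\delta\in(0,1)$. In each period the DM pulls one arm, makes one search, or opts out and receives zero. All state spaces and transition laws are Borel.

### Arms

Pulling an arm in state $\omega$ yields expected reward $r(\omega)$, where $r$ is bounded. The arm is then replaced by a random finite collection of arms. The law of this collection depends only on $\omega$. Arms that are not pulled do not change.

An ordinary arm is replaced by itself in a new state. A *safe arm* pays the same reward forever. A Fershtman–Pavan search process is an arm whose reward is minus the search cost, and whose successors are its own next state and the arms it finds.

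### Search technology

Searches acquire *inputs*. They are of two kinds.

- A **directed search** acquires a specified input and can be made once. We identify the search with its input. There are countably many such searches.
- A **pool search** can be repeated indefinitely. Each repetition acquires a new input, whose observed type is drawn independently from that pool's fixed distribution. There are finitely many pools.

Each search has a finite set of directed searches as prerequisites, all of which must be made first. The prerequisite relation is acyclic.

A *stock* is a finite set of inputs that contains the prerequisites of all its members. Stocks are closed under union and intersection. We assume that finitely many searches are available at each stock, and write $X+i$ for $X\cup\{i\}$.

**Discoveries.** Each nonempty finite set $T$ of inputs carries a *batch*. This is a random finite collection of arms, possibly empty, with law $H_T$. The batch is drawn, observed and made available when the stock first contains $T$. Given the types in $T$, it is independent of the past and of other batches.

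**Costs.** Acquiring input $i$ at stock $X$ costs
$$c(i|X)=C(X+i)-C(X).$$
These costs are uniformly bounded below, and each search has finite expected cost. Both $C$ and $H_T$ depend on drawn inputs only through their pools and types.

**Definition.** The technology is *complementary* if, for all stocks $Y,Z$,
$$C(Y\cup Z)+C(Y\cap Z)\le C(Y)+C(Z).\tag{1}$$

Condition (1) allows shared set-up costs and total costs that are concave in the number of searches. It also allows depletion. If directed searches form separate queues, each with its own cost sequence, then (1) holds with equality however fast those costs rise.

### States and policies

A state $x=(X,A)$ consists of a stock and a finite collection $A$ of arms. The DM chooses a history-dependent policy to maximize $\mathbb E\sum_t\delta^t\pi_t$, where $\pi_t$ is the reward or minus the search cost.

We write $X$ alone for the problem with stock $X$ and no arms. In that problem, only batches with $T\not\subseteq X$ can still be released.

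## 2. Optimal Policy

### Indexes for arms and for search

Every index has the form
$$\sup\ \frac{\mathbb E\sum_{t<\tau}\delta^t\pi_t}{\mathbb E\sum_{t<\tau}\delta^t},\tag{2}$$
where the supremum is over policies and stopping times $1\le\tau\le\infty$.

- For the index $\mathcal G^P(\omega)$ of an arm, policies use only that arm and its descendants. For an ordinary arm this is the Gittins index.
- For the index $\mathcal G^S(a|X)$ of a search, policies are those of problem $X$ that begin with $a$.

Let $\mathcal G^S(X)$ be the highest search index at $X$. Let $\mathcal G(x)$ be the highest index of any pull or search at $x$. An empty maximum is $-\infty$.

### Optimality of the index policy

An *index policy* takes an action with the highest index if that index is positive, and otherwise opts out.

**Theorem 1.** *Suppose the technology of Section 1 is complementary. If $\mathcal G(x)>0$, an action is optimal at $x$ if and only if it has the highest index. Otherwise, opting out is optimal. In particular, every index policy is optimal.*

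Consider a platform deciding whether to solicit a buyer or a seller. Its experience with existing pairs affects whether it solicits only through the best pair's index. That experience has no effect on which side it solicits.

### Necessity of complementarity

Searches can be substitutes because one raises the cost of another, or because either one finds the same arm. To describe the second possibility, allow an additional batch to be released when the stock first enters an upward-closed family $\mathcal U$ of stocks. In a finite technology, a nonempty $\mathcal U$ that is closed under intersection has a least member, so its release rule is of the kind already considered.

**Theorem 2.** *Fix $\delta$ and a technology with finitely many directed searches and no pools. Suppose that (1) fails or that $\mathcal U$ is not closed under intersection. Then one can choose the contents of the batches, a stock $X$, searches $e\ne f$, and numbers $v_1,v_2>0$ with the following property. At $X$, with only a safe arm available, $e$ is uniquely optimal if that arm pays $v_1$, and $f$ is uniquely optimal if it pays $v_2$.*

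No rule that ranks searches without reference to the available arms can then be optimal.

The stationarity of pools cannot simply be dropped either.

**Example.** A seller can be solicited for free. A buyer can be solicited *once*, at cost $c>0$, and is suitable with probability $1/2$. A suitable buyer and the seller together release an arm that pays $R$ once. The DM also has a safe arm paying $v>0$.

For $R$ large, the gains over the safe arm from starting with the buyer and with the seller are, respectively,
$$-c-v-\tfrac{\delta}{2}v+\tfrac{\delta^2}{2}(R-v)
\qquad\text{and}\qquad
-v-\delta(c+v)+\tfrac{\delta^2}{2}(R-v).$$
Their difference is $\delta v/2-(1-\delta)c$, so the better search depends on $v$.

## 3. Dynamics

Call a stock $Y$ *$v$-terminal* if $\mathcal G^S(Y)\le v$. Break ties in favor of search, and among searches by a fixed list.

**Proposition 1.** *Suppose the technology is complementary.*

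1. *Without pools, the index policy makes searches in one deterministic order. Experimentation determines only when, and whether, the next one is made.*
2. *If some $v$-terminal stock contains $X$, there is a least such stock, $Y_v(X)$. It is the first $v$-terminal stock reached by repeatedly taking a highest-index search.*
3. *Once the index policy makes a pool search, it never again pulls an arm that was available before that search.*
4. *If marginal costs fall or arms are added to batches, and the technology remains complementary, then $Y_v(X)$ weakly grows or ceases to exist.*

Search therefore comes in campaigns. A DM who eventually opts out does so at the same stock, $Y_0(X)$, whatever she learned along the way. Improving one search can add other searches to that campaign, but cannot remove any.

## 4. Proof of the Main Theorem

### Road map

Charge the DM $v$ in every period until she stops. We show that the tasks completed before stopping do not depend on the order in which they are performed. The slope of the value in $v$ depends only on the stopping time. Comparisons between the relevant actions therefore do not change with $v$, and can be made at the charge that defines the highest index.

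### Step 1: Problems with a charge

For $v\in\mathbb R$, let
$$u_v(x)=\sup\mathbb E\sum_{t<\tau}\delta^t(\pi_t-v),$$
where the DM pulls or searches in every period before $\tau\ge0$. Let $q_v(x,a)$ be the same supremum over policies that begin with action $a$. Opting out leaves the state unchanged and can be treated as permanent, so the original value is $u_0$.

Payoffs are bounded above and action sets are finite. Hence $u_v$ is the unique bounded fixed point of the monotone contraction given by
$$u_v(x)=\max\{0,\max_a q_v(x,a)\},\qquad
q_v(x,a)=\mathbb E[\pi-v+\delta u_v(x')\mid x,a].$$
Choosing maximizers is optimal.

As suprema of affine functions, $u_v(x)$ and $q_v(x,a)$ are convex in $v$. They are finite, hence continuous. If a policy with stopping time $\tau$ attains either supremum at $v$, then
$$-\frac{1-\mathbb E\delta^\tau}{1-\delta}\tag{3}$$
is a subgradient of that function at $v$.

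Write $y\oplus z$ for two independent problems operated side by side, each frozen while the other is used.

**Lemma 1.** *We have $\max\{u_v(y),u_v(z)\}\le u_v(y\oplus z)\le u_v(y)+u_v(z)$. If $a$ is an action of $y$, then*
$$q_v(y,a)\le q_v(y\oplus z,a)\le q_v(y,a)+\delta u_v(z).$$

*Proof.* The lower bounds follow by ignoring one problem.

For the upper bounds, use the nonnegative function $u_v(y)+u_v(z)$ as continuation value. An action $a$ of $y$ then yields $q_v(y,a)+\delta u_v(z)\le u_v(y)+u_v(z)$, and the same holds for actions of $z$. This function is thus a supersolution of the Bellman equation, so it dominates $u_v(y\oplus z)$. Both upper bounds follow. ∎

The state $x=(X,A)$ consists of independent parts: problem $X$ and the individual arms. Suppose action $a$ belongs to part $y$ and has index $g_a$. The denominator in (2) lies between $1$ and $1/(1-\delta)$, so $q_v(y,a)$ has the sign of $g_a-v$. Lemma 1 now gives
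$$u_v(x)>0\iff v<\mathcal G(x),\tag{4}$$
$$g_a\le v\ \Longrightarrow\ q_v(x,a)\le\delta u_v(x),\tag{5}$$
$$q_{\mathcal G(x)}(x,a)=0\iff g_a=\mathcal G(x).\tag{6}$$

### Step 2: Splitting the technology

**Lemma 2.** *Let $x=(X,A)$. Let $Y\supseteq X$ be a stock such that $Y\setminus X$ contains only directed inputs. If $a$ is a search available at $X$ and is not in $Y\setminus X$, then*
$$q_v(x,a)\le q_v(Y,a)+\delta u_v(x).$$

*Proof.* Define two independent problems. The *lower problem* $x^-$ starts at $x$ and permits all pulls, but only the searches in $Y\setminus X$. The *upper problem* is problem $Y$.

We simulate any policy for $x$ in $x^-\oplus Y$. Make its searches in $Y\setminus X$ in the lower problem and all its other searches in the upper problem. When the simulated stock is $Z$, the lower stock is $Z\cap Y$ and the upper stock is $Z\cup Y$. All prerequisites are met, because $Y$ is a stock. Pool draws have the same law as in $x$.

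Consider a batch with $T\not\subseteq X$.

- If $T\subseteq Y$, the lower problem releases it exactly when $x$ would.
- If $T\not\subseteq Y$, the upper problem releases it as soon as $T\subseteq Z\cup Y$. This is no later than in $x$, and the simulation ignores the batch until $T\subseteq Z$.

The simulation can therefore make the same pulls at the same dates. It earns the same rewards and pays the same charges.

At every date, its cumulative search cost is
$$C(Z\cap Y)-C(X)+C(Z\cup Y)-C(Y)\le C(Z)-C(X),$$
by (1). The right side is the cumulative cost in $x$. For period costs $c_t$ that are bounded below,
$$\sum_t\delta^tc_t=(1-\delta)\sum_t\delta^t(c_0+\dots+c_t).$$
The simulation thus has weakly lower discounted cost on every path.

Applying this to policies that begin with $a$, and then using Lemma 1, gives
$$q_v(x,a)\le q_v(x^-\oplus Y,a)\le q_v(Y,a)+\delta u_v(x^-).$$
Finally, $u_v(x^-)\le u_v(x)$, since $x^-$ only restricts the policies of $x$. ∎

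**Lemma 3.** *Suppose some $v$-terminal stock contains $X$. Then there is a least one, $Y_v(X)$, and it adds only directed inputs to $X$. If $\mathcal G^S(X)>v$, every highest-index search at $X$ belongs to $Y_v(X)\setminus X$.*

*Proof.* Adding a drawn input to a stock cannot lower $\mathcal G^S$. The DM can ignore that input and all batches involving it. She then has the same searches and discoveries as before, and by (1) each search costs weakly less.

Let $Y\supseteq X$ be $v$-terminal. Delete its drawn inputs that are not in $X$. The resulting stock $Y^\circ$ is therefore also $v$-terminal.

If $X$ is $v$-terminal, there is nothing to prove. Otherwise let $g=\mathcal G^S(X)>v$, and let search $a$ have index $g$. If $a\notin Y^\circ\setminus X$, Lemma 2 at charge $g$ gives
$$0=q_g(X,a)\le q_g(Y^\circ,a)+\delta u_g(X)=q_g(Y^\circ,a)<0.$$
The last inequality holds because $\mathcal G^S(a|Y^\circ)\le v<g$. This contradiction shows that $a$ is directed and belongs to $Y\setminus X$.

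Repeat the argument at $X+a$. Successive highest-index searches stay inside the finite set $Y$ until they reach a $v$-terminal stock. This path does not depend on $Y$, so its endpoint lies in every $v$-terminal stock containing $X$. ∎

### Step 3: The stopping time does not depend on the order

Draw in advance the entire family tree of each arm. For an arm $\omega$, let $N_\omega(v)\le\infty$ count the members of its tree, including the root, whose own index and whose ancestors' indexes in that tree all exceed $v$. Let $N_T(v)$ be the sum of these counts over batch $T$.

If $Y=Y_v(X)$ exists, define
$$\kappa(v|x)=|Y\setminus X|+\sum_{\omega\in A}N_\omega(v)+\sum_{T\subseteq Y,\ T\not\subseteq X}N_T(v).\tag{7}$$
Otherwise, set $\kappa(v|x)=\infty$.

Call a pull *$v$-admissible* if its index exceeds $v$. Call a search *$v$-admissible* if it belongs to $Y_v(X)\setminus X$, or if $Y_v(X)$ does not exist.

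**Lemma 4.** *Let $v<\mathcal G(x)$.*

*(i) Every highest-index action is $v$-admissible. So is every action with $q_v(x,a)>\delta u_v(x)$, and hence every action that is optimal at charge $v$.*

*(ii) If $a$ is $v$-admissible, then $-(1-\mathbb E\delta^{\kappa(v|x)})/(1-\delta)$ is a subgradient at $v$ of both $w\mapsto u_w(x)$ and $w\mapsto q_w(x,a)$.*

*Proof.* (i) The first claim is immediate for pulls and follows from Lemma 3 for searches.

An inadmissible pull satisfies $q_v(x,a)\le\delta u_v(x)$ by (5). An inadmissible search satisfies the same inequality by Lemma 2 with $Y=Y_v(X)$, because $q_v(Y,a)\le0$. An optimal action has $q_v(x,a)=u_v(x)>\delta u_v(x)$, by (4).

(ii) Consider the policy that takes $a$, then acts optimally at charge $v$, and stops as soon as $u_v=0$. It attains $q_v(x,a)$. By (i), all its actions are $v$-admissible. We claim that its stopping time is $\kappa(v|x)$.

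If $Y_v(X)$ does not exist, every reachable stock has search index above $v$. By (4), the policy never stops.

Suppose instead that $Y=Y_v(X)$ exists. Then $Y_v(Z)=Y$ whenever $X\subseteq Z\subseteq Y$, so admissible searches keep the stock inside $Y$. Only arms with index above $v$ are pulled. Each period therefore performs a different one of the tasks counted in (7).

If the policy stops, its stock is $v$-terminal by (4), and so equals $Y$. All batches in (7) have then been released. No available arm has index above $v$, so induction down the family trees shows that all pulls counted in (7) have been made.

Thus the policy cannot stop before completing all these tasks, and cannot continue after completing them. This proves the claim, including when $\kappa(v|x)=\infty$.

Now (3) gives the subgradient for $q$. Applying the same argument to an optimal first action gives it for $u$. ∎

### Step 4: Conclusion

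Two finite convex functions that share a subgradient at each point of an interval differ by a constant there. Fix $x$ and an action $a$, and put
$$g=\mathcal G(x),\qquad d(v)=u_v(x)-q_v(x,a).$$

Suppose $a$ has the highest index. By Lemma 4, $d$ is constant on $(-\infty,g)$. By (4) and (6), $d(g)=0$. Continuity shows that $a$ is optimal at every charge below $g$.

Conversely, suppose $d(v)=0$ for some $v<g$. Then $q_w(x,a)>\delta u_w(x)$ for all $w$ near $v$. By Lemma 4, $d$ vanishes near $v$. Its zero set is therefore both open and closed in $(-\infty,g)$, and must be the whole interval. Hence $d(g)=0$, and $a$ has the highest index by (6).

At every charge below $\mathcal G(x)$, the optimal actions are thus exactly those with the highest index. Taking $v=0$, and using (4) when $\mathcal G(x)\le0$, proves Theorem 1. ∎

## 5. Applications

### Recursive characterization of the search indexes

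The search indexes can be computed without tracking the states of future arms. Define
$$\varphi_\omega(v)=\mathbb E\delta^{N_\omega(v)},\qquad
\varphi_T(v)=\mathbb E\delta^{N_T(v)}.$$
These functions are nondecreasing, right-continuous, and equal to one for large $v$. They are therefore distribution functions on $[-\infty,\infty)$. Let $L(X,v)=v+(1-\delta)u_v(X)$.

**Proposition 2.** *For a complementary technology,*
$$(1-\delta)u_v(x)=\int_v^\infty\bigl(1-\mathbb E\delta^{\kappa(w|x)}\bigr)\,dw.\tag{8}$$
*Moreover, $L(X,v)=\max\{v,\max_aL_a(X,v)\}$, where*
$$L_a(X,v)=\mathbb E\bigl[-(1-\delta)c(i|X)+\delta L(X+i,\max\{v,W\})\bigr].\tag{9}$$
*Here $i$ is the input acquired by search $a$. Given $i$, the variable $W$ has distribution function $\prod_{T\subseteq X+i,\ i\in T}\varphi_T$. The index $\mathcal G^S(a|X)$ is the unique solution of $L_a(X,v)=v$.*

Equation (8) extends the payoff representation of Fershtman and Pavan. Equation (9) reduces the state to the stock and one number.

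### Two-sided solicitation on a platform

Let the inputs be buyers and sellers. Each pair releases an arm, and pairs evolve independently given the agents' observed types. In each period the platform solicits one agent or operates one match.

Each side may be a list of known agents, a queue with an arbitrary cost sequence, or a stationary pool of agents with random types. The two sides need not be of the same kind. Theorem 1 applies whenever total solicitation cost satisfies (1).

Suppose the sides are fixed queues of $m$ buyers and $n$ sellers, and each match is an ordinary arm with at most $K$ states. The joint state space of the matches can have $K^{mn}$ elements. Nevertheless, an optimal policy can be computed with a number of arithmetic operations polynomial in $m,n,K$:

1. Compute the at most $mnK$ Gittins indexes. Each $\varphi_T$ is a step function with jumps only at these indexes. Its values are expected discounted hitting times, found by solving linear systems.
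2. Solve (9) backward over the $(m+1)(n+1)$ stocks, for $v$ equal to zero or a positive Gittins index.
3. In any state, let $v$ be the larger of zero and the best available match's index. If $L(X,v)>v$, make a search that maximizes $L_a(X,v)$. Otherwise, operate the best match if $v>0$, and opt out if $v=0$.

Step 4 of Section 4 shows that the search selected here has the highest index.

### Research on combinations

Let the inputs be compounds or techniques, and let $H_T$ describe the projects made possible by combination $T$. Prerequisites describe which techniques must be mastered first, and shared facilities give a submodular cost. If projects are independent given their inputs, trial results affect when the laboratory expands but not which technique it acquires next.

## 6. Extensions

### No discounting

Consider a finite complementary technology without pools. Each batch consists of independent Weitzman boxes or open prizes. Prizes, inspection costs and batch sizes are bounded. The DM receives the best prize found, or zero, less all costs, without discounting.

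**Corollary.** *There is one ordering of the searches with the following property. For every finite initial collection of additional independent boxes and prizes, some optimal policy searches in that order, possibly stopping early.*

*Proof.* For $\delta<1$, represent a prize $p$ by a safe arm paying $(1-\delta)p$. An index policy that pulls a safe arm can keep it forever, because no index changes. Such an index policy is therefore a policy of the box problem. It searches in an order $\sigma_\delta$ that does not depend on the initial arms.

There are finitely many orders, so $\sigma_\delta$ equals a fixed $\sigma$ along some sequence $\delta\uparrow1$. For a given initial collection, the number of searches and inspections is bounded. Discounted payoffs thus converge to undiscounted payoffs uniformly over policies of the box problem.

The best undiscounted payoff among policies that follow $\sigma$ therefore equals the unrestricted value. It is attained, by backward induction. ∎

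Take no prerequisites and no additional boxes, and let each search reveal one prize. The corollary then gives the fixed-order theorem of Berger et al. (2023) for bounded prizes, with the same order serving every outside option.

### Improving pools

Theorem 1 also holds when a pool's type distribution depends on earlier draws, provided it does not depend on directed inputs and no draw lowers $\mathcal G^S$.

To see this, let stocks record the order of draws, and read "containing $X$" as "reachable from $X$." In Lemma 2, $X$ and $Y$ have the same history of draws, so future draws still have the same law. The first paragraph of the proof of Lemma 3 now holds by assumption. Stationarity is used nowhere else.

## Conclusions

Complementary searches can be ranked without reference to the arms already found, as long as inputs are known or come from pools that do not deteriorate. For finitely many known inputs, submodular costs and non-overlapping discoveries are exactly what is needed for this to hold for all arms.

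Two limits remain. The example shows that the theorem can fail when an input is both uncertain and irreplaceable. Also, the number of stocks can be exponential when searches do not form a bounded number of queues. Berger et al. show that, for general submodular costs, even the undiscounted box problem requires superpolynomially many cost queries.

## Appendix

### Proof of Theorem 2

A function on stocks is submodular if inequality (1) holds for all pairs $X+e,X+f$. This follows by adding the elements of $Y\setminus Z$ and $Z\setminus Y$ to $Y\cap Z$ in feasible orders and summing the local inequalities.

Apply this observation to $C$ and to minus the indicator of $\mathcal U$. There are then a stock $X$ and distinct available searches $e,f$ such that one of the following holds:

- (a) $\Delta:=C(X+e+f)+C(X)-C(X+e)-C(X+f)>0$.
- (b) $X+e$ and $X+f$ belong to $\mathcal U$, but $X$ does not.

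Let $B\ge1$ bound the absolute marginal costs, and take a large charge $v^*$. Let $e$ release one arm paying $v^*+\rho_e$ once. Let $f$ release two arms, each paying $v^*+\rho_f$ once. In case (b), the shared batch also contains an arm paying $v^*+\rho$ once, where $\delta\rho=v^*-2B$. All other batches are empty.

The *basic plan* for $e$ or $f$ makes that search, pulls the shared arm if there is one, pulls its own arms, and stops. Fix $\varepsilon\in(0,1)$, with $\varepsilon<\Delta$ in case (a). Choose $\rho_e,\rho_f>0$ so that both basic plans are worth $\varepsilon$ at charge $v^*$.

We show that these are the only optimal plans, up to exchanging identical arms. Attribute to each search its cost, its charge, and the net rewards from the arms it releases.

*Case (a).* Each of $e,f$ contributes at most $\varepsilon+2B$. Any other search, made at date $t$, contributes at most $\delta^t(B-v^*)$. The first such search occurs by date 5. For large $v^*$, a plan that uses one therefore has negative value.

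In a plan that uses both $e$ and $f$ and no other search, the first contributes at most $\varepsilon$. The second, made at date $t$, contributes at most $\delta^t(\varepsilon-\Delta)<0$.

*Case (b).* The numbers $\rho_e,\rho_f$ do not depend on $v^*$, so the shared arm has the highest reward when $v^*$ is large. The contribution of the search that releases it is bounded above independently of $v^*$. Any other search, made at date $t$, contributes at most $\delta^t(B'-v^*)$ for a constant $B'$.

A plan with two or more searches makes one of the latter kind by date 4, and so has negative value for large $v^*$. A plan whose only search is neither $e$ nor $f$ is worth at most $B-v^*+\delta\rho=-B$.

In both cases, a plan whose only search is $e$ or $f$ does best by pulling all released arms in decreasing order of reward. This is the basic plan.

There are finitely many plans, and each has a value affine in the charge. The two basic plans have different lengths and hence different slopes. One is therefore uniquely optimal just below $v^*$, and the other just above. Finally, a safe arm paying $v>0$ is equivalent to a charge $v$, up to the constant $v/(1-\delta)$. ∎

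### Proof of Proposition 1

Part 1 holds because search indexes depend only on the stock. Part 2 was shown in the proof of Lemma 3.

For part 3, suppose the policy makes a pool search at $X$. If some stock $Z\supseteq X$ had $\mathcal G^S(Z)<\mathcal G^S(X)$, Lemma 3 would imply that every highest-index search at $X$ is directed. Thus the search index never falls below $\mathcal G^S(X)$. The arms already available have indexes at most $\mathcal G^S(X)$, so they are never chosen again.

For part 4, the changes weakly raise every search index. A stock that is $v$-terminal afterward was therefore $v$-terminal before. If it contains $X$, it contains the original $Y_v(X)$. ∎

### Proof of Proposition 2

For $v\ge\mathcal G(x)$, both $u_v(x)$ and $\kappa(v|x)$ are zero. Integrating the subgradient in Lemma 4 gives (8).

Let $F_X(w)=\mathbb E\delta^{\kappa(w|X)}$ and $\Phi=\prod_{\omega\in A}\varphi_\omega$. By (7) and independence,
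$$\mathbb E\delta^{\kappa(w|X,A)}=F_X(w)\Phi(w).$$
Let $W_A$ have distribution function $\Phi$. Substituting $1-F_X\Phi=(1-\Phi)+\Phi(1-F_X)$ into (8) gives
$$v+(1-\delta)u_v(X,A)
=\mathbb E\Bigl[\max\{v,W_A\}+\int_{\max\{v,W_A\}}^\infty(1-F_X(w))\,dw\Bigr]
=\mathbb E\,L(X,\max\{v,W_A\}).$$

Apply this identity to the state that follows search $a$, and average over the new input and its batches. The result is
$$v+(1-\delta)q_v(X,a)=L_a(X,v).$$
The recursion now follows from the Bellman equation. The characterization of the index follows because $q_v(X,a)$ has the sign of $\mathcal G^S(a|X)-v$. ∎

## References

Berger, B., T. Ezra, M. Feldman and F. Fusco (2023). Pandora's problem with combinatorial cost. arXiv:2303.01078.

Björner, A., L. Lovász and P. Shor (1991). Chip-firing games on graphs. *European Journal of Combinatorics* 12.

Choi, M. (2026). Understanding Pandora's rule: Why it works and when it works. arXiv:2612.02097.

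Eliaz, K., D. Fershtman and A. Frug (2024). On optimal scheduling. *American Economic Journal: Microeconomics* 16.

Fershtman, D. and A. Pavan (2019). Searching for arms. Stony Brook Game Theory Festival.

Fokkink, R., T. Lidbetter and L. Végh (2019). On submodular search and machine scheduling. *Mathematics of Operations Research* 44.

Gittins, J. and D. Jones (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*.

Glazebrook, K. and J. Gittins (1981). On single-machine scheduling with precedence relations and linear or discounted costs. *Operations Research* 29.

Greminger, R. (2022). Optimal search and discovery. *Management Science* 68.

Keller, G. and A. Oldale (2003). Branching bandits: A sequential search process with correlated pay-offs. *Journal of Economic Theory* 113.

Nash, P. (1980). A generalized bandit problem. *Journal of the Royal Statistical Society B* 42.

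Sidney, J. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research* 23.

Vu, L., J. B. Choi, B. Ravindran and Z. Fu (2026). The staged Pandora's box: Reservation indices for cost-aware staged search. arXiv:2611.02722.

Weiss, G. (1988). Branching bandit processes. *Probability in the Engineering and Informational Sciences* 2.

Weitzman, M. (1979). Optimal search for the best alternative. *Econometrica* 47.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42.

Whittle, P. (1981). Arm-acquiring bandits. *Annals of Probability* 9.

Zhang, Y. (2026). Nested search. arXiv:2602.03720.
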